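\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\mathrm{var}}

\begin{document}
\title{The Wolverton-Wagner Estimator for a Sample Read in Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wolverton-Wagner density estimator depends on the order of the observations. This paper studies its integrated squared error under the least favourable order of an i.i.d.\ sample, on an interval where the density is positive and $\beta$-H\"older. With the usual bandwidths $k^{-\gamma}$ the estimator is inconsistent, and selecting $\gamma$ in the usual grids gives at best a logarithmic rate. The optimal rate is exactly $(\log n)^{-2}$ for deterministic bandwidths, and exactly $(\log n\cdot\log\log n\cdot\log\log\log n\cdots)^{-2}$ for general linear recursions. When $k$ is replaced by a local rank of the $k$-th observation, the classical rate $n^{-2\beta/(2\beta+1)}$ holds for all $n!$ orders at once, and it is reached adaptively.
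\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from an unknown density $f$ on $\R$. Given a kernel $K$ and bandwidths $h_1,h_2,\dots$, Wolverton and Wagner \cite{WW} estimate $f$ by
\begin{equation}\label{WW}
\widehat f_n(x):=\frac1n\sum_{k=1}^nK_{h_k}(X_k-x)
=\frac{n-1}n\widehat f_{n-1}(x)+\frac1nK_{h_n}(X_n-x),
\end{equation}
where $K_h:=h^{-1}K(\cdot/h)$. Each observation receives its bandwidth on arrival and keeps it, so the final sample size need not be known. In exchange, unlike the Parzen-Rosenblatt estimator ($h_1=\dots=h_n$), the Wolverton-Wagner (WW) estimator is not symmetric in the observations.

For data in random order this costs little. Mokkadem {\it et al.} \cite{MPS} study a family of recursions containing those of Wegman and Davies \cite{WD} and of Hall and Patil \cite{HP}. They show that (\ref{WW}) has minimal asymptotic risk in this family, within a constant factor of that of the Parzen-Rosenblatt estimator. Comte and Marie \cite{CM} prove that $h_k=k^{-\gamma}$ with $\gamma=1/(2\beta+1)$ gives the minimax rate $n^{-2\beta/(2\beta+1)}$ for any regularity $\beta$. They also show that $\gamma$ can be selected by the methods of Goldenshluger and Lepski \cite{GL} and of Lacour {\it et al.} \cite{LMR}, one recursion being run for each candidate value.

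A data set which is a good sample as a whole need not arrive in random order, and an online procedure cannot shuffle it. What remains of these guarantees when the order is arbitrary? For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\widehat f_n^\sigma$ be the estimator computed from $X_{\sigma(1)},\dots,X_{\sigma(n)}$. We study the \emph{worst-order risk}
\begin{equation}\label{risk}
R_n(\widehat f,f):=\E\left(\max_\sigma\int_0^1|\widehat f_n^\sigma(x)-f(x)|^2dx\right).
\end{equation}
For a symmetric estimator, it is the usual mean integrated squared error (MISE) on $[0,1]$. For $\beta$-H\"older densities bounded below on $[0,1]$, we find the best rate that each of the following types of recursion can guarantee for all $n$.
\begin{center}
\medskip
\begin{tabular}{l|l}
Recursion & Best rate for $R_n$\\ \hline
WW with $h_k=k^{-\gamma}$, $\gamma$ fixed & no convergence\\
WW with any deterministic bandwidths & $(\log n)^{-2}$\\
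any linear recursion & $(\log n\cdot\log\log n\cdots)^{-2}$\\
WW with $h_k=h_k(X_1,\dots,X_k)$ & $n^{-2\beta/(2\beta+1)}$
\end{tabular}
\medskip
\end{center}

We know of no earlier study of (\ref{risk}) for recursive kernel estimators. Dependence on the order has been discussed for Newton's predictive recursion, where it is either averaged out (Tokdar {\it et al.} \cite{TMG}) or used to measure uncertainty (Dixit and Martin \cite{DM}), in both cases with uniformly random permutations. Huang {\it et al.} \cite{HCW} treat recursive kernel estimators for stationary time series. Mazzetto and Upfal \cite{MU} allow a drifting distribution, but their target is the current density. The comparison between random and adversarial order is familiar for streaming algorithms, see Guha and McGregor \cite{GM}.

Two ingredients of the bandwidths in the last line of the table are borrowed. They decrease with the local density, like those of Breiman {\it et al.} \cite{BMP} and Abramson \cite{Ab}. They also pass to a finer scale when a cell has been visited often enough, as is done in online learning (see Slivkins \cite{Sl}). What is new is that the counts can be arranged so that (\ref{WW}) is almost symmetric and keeps the bias of a higher order kernel.

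Section \ref{det} deals with deterministic bandwidths and Section \ref{lin} with general linear recursions. Section \ref{loc} introduces the local ranks and the selection of $\gamma$. Section \ref{conc} discusses the limits of the results, and all proofs are in Section \ref{proofs}.

\medskip\noindent\textbf{Notation.}
\begin{enumerate}
\item $I:=[0,1]$. The norms of $\mathbb L^2(I)$ and $\mathbb L^p(\R)$ are $\|.\|_I$ and $\|.\|_p$. Moreover $\langle u,v\rangle:=\int uv$, convolution is denoted by $\ast$, and $u^*(t):=\int e^{-itx}u(x)dx$.
\item For $\beta>0$, $l$ is the largest integer strictly smaller than $\beta$, and $\alpha:=\beta\wedge1$. The class $\Sigma(\beta,L)$ consists of the densities such that $\|f^{(i)}\|_\infty\leq L$ for $0\leq i\leq l$ and $|f^{(l)}(x)-f^{(l)}(y)|\leq L|x-y|^{\beta-l}$ on $\R$. Those which also satisfy $f\geq1/L$ on $I$ form $\Sigma_+(\beta,L)$.
\item $L$ is large enough for the standard Gaussian density $f_0$ to belong to $\Sigma_+(\beta,L/2)$. For a given sequence of estimators,
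\[
r_n:=\sup_{f\in\Sigma_+(\beta,L)}R_n(\widehat f,f)^{1/2}.
\]
\item The positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $\beta$, $L$ and on the quantities fixed in Assumption \ref{Aloc}.
\end{enumerate}

\section{Bounds on the worst-order risk for deterministic bandwidths}\label{det}
The following assumption is in force in the whole paper.

\begin{assumption}\label{AK}
The kernel $K$ is an even Schwartz function with $\int K=1$. For some integer $l_0\geq l$, $\int y^iK(y)dy=0$ whenever $1\leq i\leq l_0$.
\end{assumption}

\noindent The Gaussian-type kernels used in \cite{CM} are of this form, with $l_0\in\{1,3,5,7\}$.

Let $\widehat f_{n,\gamma}$ be the estimator (\ref{WW}) with $h_k=k^{-\gamma}$. The first result shows that one order can spoil all the candidate values of $\gamma$ together.

\begin{proposition}\label{power}
There exists $n_0=n_0(K,\beta,L)$ such that, for $n\geq n_0$, every $f\in\Sigma_+(\beta,L)$ and every nonempty finite set $\Gamma\subset[(\log n)^{-1/2},1]$,
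\[
\E\left(\max_\sigma\min_{\gamma\in\Gamma}\|\widehat f_{n,\gamma}^\sigma-f\|_I^2\right)
\geq c\,\frac{(\min\Gamma)^2}{|\Gamma|\wedge\log n}.
\]
\end{proposition}

\noindent\textbf{Remark.} The minimum is taken after the order is chosen, so the bound applies to every selection rule. With a fixed grid in $(0,1]$, the worst-order risk does not tend to $0$, however smooth $f$ is. With the grid $\{(i/\lfloor\log n\rfloor)^{1/2}:1\leq i\leq\lfloor\log n\rfloor\}$ of \cite{CM}, it is at least $c(\log n)^{-2}$.
\medskip

Consistency is recovered if the bandwidths decrease much more slowly. The next result gives the best that can be done in this way.

\begin{proposition}\label{deterministic}
For every deterministic sequence of positive bandwidths, monotone or not, the estimator (\ref{WW}) satisfies
\[
\limsup_{n\to\infty}r_n\log n\geq c.
\]
For $h_k=(\log(k+2))^{-1/\beta}$, it satisfies $r_n\leq C/\log n$ for all $n\geq2$.
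\end{proposition}

\noindent\textbf{Remark.} The upper limit cannot be replaced by a lower limit. Take $n_i=2^{2^i}$ and $h_k=n_i^{-1/(2\beta+1)}$ for $n_{i-1}<k\leq n_i$. At time $n=n_i$, all terms but $\sqrt n$ are those of a Parzen-Rosenblatt estimator, and the classical rate holds along this subsequence.

\section{General linear recursions}\label{lin}
One may hope to do better with other weights, or with a kernel whose shape changes over time. Let us call \emph{linear recursion} any sequence
\begin{equation}\label{rec}
\widehat f_0=0,\qquad\widehat f_n=(1-w_n)\widehat f_{n-1}+\phi_n(X_n),
\end{equation}
where the real numbers $w_n$ and the bounded measurable maps $\phi_n:\R\to\mathbb L^2(I)$ are deterministic. This covers the recursions of \cite{MPS}, as well as recursive histogram, wavelet and orthogonal series estimators with deterministic resolution.

Set $\Lambda(s):=1$ for $1\leq s\leq e$ and $\Lambda(s):=\log(s)\Lambda(\log s)$ for $s>e$. Thus
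\[
\Lambda(n)=\log n\cdot\log\log n\cdot\log\log\log n\cdots
\]
is the product of all the iterated logarithms of $n$ which exceed $1$. A change of variable shows that
\begin{equation}\label{abel}
S(x):=\int_1^x\frac{ds}{s\Lambda(s)}\quad\text{satisfies}\quad S(e^x)=S(x)+1\quad\text{for }x\geq1.
\end{equation}

\begin{proposition}\label{linear}
Every linear recursion satisfies
\[
\limsup_{n\to\infty}r_n\Lambda(n)\geq c.
\]
Conversely, define kernels $H_k$ by $H_k^*(t):=1\wedge2(S(k)-S(1+t^2))_+$. The linear recursion $\widehat f_n=n^{-1}\sum_{k=1}^nH_k(X_k-\cdot)$ satisfies $r_n\leq C/\Lambda(n)$ for all $n$.
\end{proposition}

\noindent\textbf{Remark.} The proof explains this rate. At time $m$, the recursion must suppress some frequency of order $m$ to keep its variance small. It must let this frequency through by time $\exp(\exp m)$ to keep its bias small. But its response to a frequency can change only by $O(r_n+r_{2n})$ between times $n$ and $2n$. So $\sum_jr_{2^j}$ increases by a constant every two exponentiations, and (\ref{abel}) describes the borderline case.

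\section{Bandwidths based on local ranks}\label{loc}
\subsection{The estimator and its risk}
The bad orders above send early observations to some places and late observations to others, so that the bandwidth oscillates in space. This is prevented by counting the observations where they fall.

\begin{assumption}\label{Aloc}
We fix $0<\gamma_-<\gamma_+<1$ and $1<a\leq2^{(1-\gamma_+)/(1+\gamma_+)}$. We also fix a nondecreasing $C^\infty$ function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[a,\infty)$.
\end{assumption}

\noindent For instance, $a=5/4$ suits $\gamma_+=1/2$. Set $q:=2a$ and $\theta:=\log2/\log q$, so that
\begin{equation}\label{theta}
(1+\gamma_+)/2\leq\theta<1.
\end{equation}
The \emph{cells of generation} $j\geq0$ are the intervals $[i2^{-j},(i+1)2^{-j})$, $i\in\mathbb Z$. Let $N_{k,j}$ be the number of points among $X_1,\dots,X_k$ in the cell of generation $j$ containing $X_k$. The \emph{local rank} of $X_k$ is
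\[
\kappa_k:=q^{\sum_{j\geq0}\chi(a^{-j}N_{k,j})}.
\]
Only the generations with $a^j<k$ contribute. For $\gamma\in[\gamma_-,\gamma_+]$, consider
\begin{equation}\label{new}
\widetilde f_{n,\gamma}(x):=\frac1n\sum_{k=1}^nK_{h_k}(X_k-x)\quad\text{with}\quad h_k:=\kappa_k^{-\gamma}.
\end{equation}
The bandwidth $h_k$ is fixed when $X_k$ arrives, so the update formula (\ref{WW}) still holds. Heuristically, in random order $N_{k,j}$ is close to $k2^{-j}f(X_k)$, and $\kappa_k$ is of order $kf(X_k)$. In $\widetilde f^\sigma_{n,\gamma}$, the local ranks are those of the permuted sample.

\begin{proposition}\label{symmetric}
If $\|f\|_\infty\leq L$, then with probability at least $1-C\exp(-cn^{1-\theta})$, for every $\gamma\in[\gamma_-,\gamma_+]$,
\[
\max_{\sigma,\tau}\|\widetilde f_{n,\gamma}^\sigma-\widetilde f_{n,\gamma}^\tau\|_\infty\leq Cn^{\gamma-\theta}.
\]
\end{proposition}

\noindent When $a$ is close to $1$, so is $\theta$. The bound is then close to $n^{\gamma-1}$, the size of a single term with bandwidth $n^{-\gamma}$.

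\begin{proposition}\label{mse}
For $f\in\Sigma_+(\beta,L)$, $\gamma\in[\gamma_-,\gamma_+]$ and $x\in I$,
\[
\E\left(\max_\sigma|\widetilde f_{n,\gamma}^\sigma(x)-f(x)|^2\right)\leq C(n^{-2\gamma\beta}+n^{\gamma-1}).
\]
For $f\in\Sigma(\beta,L)$ and $x\in\R$, the same bound holds with $n^{-2\gamma\alpha/(1+\gamma\alpha)}$ in place of $n^{-2\gamma\beta}$.
\end{proposition}

\noindent Integrating over $I$ gives the last line of the table.

\begin{corollary}
If $\gamma=1/(2\beta+1)\in[\gamma_-,\gamma_+]$, the estimator (\ref{new}) satisfies $r_n^2\leq Cn^{-2\beta/(2\beta+1)}$ for all $n$.
\end{corollary}

\noindent This is the minimax rate for the ordinary MISE (see Tsybakov \cite{Ts}), so it cannot be improved.

\subsection{Selection of the exponent}
The local ranks do not depend on $\gamma$. As in \cite{CM}, one can therefore update one estimator for each element of a finite set $\Gamma\subset[\gamma_-,\gamma_+]$, and select among them at any time. We use a rule of Goldenshluger-Lepski type. For $\upsilon>0$, set
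\[
V_n(\gamma):=\upsilon n^{\gamma-1},\qquad
A_n(\gamma):=\max_{\gamma'\in\Gamma,\,\gamma'\geq\gamma}
\left(\|\widetilde f_{n,\gamma'}-\widetilde f_{n,\gamma}\|_I^2-V_n(\gamma')\right)_+.
\]
Let $\widehat\gamma$ minimize $A_n+V_n$ on $\Gamma$, and let $\check f_n:=\widetilde f_{n,\widehat\gamma}$. In $\check f_n^\sigma$, the selection is also made on the permuted sample.

\begin{proposition}\label{select}
There exists $\upsilon_0$, depending only on $K$, $L$ and the quantities of Assumption \ref{Aloc}, such that for $\upsilon\geq\upsilon_0$, $n\geq2$ and $f\in\Sigma_+(\beta,L)$,
\[
R_n(\check f,f)\leq C\min_{\gamma\in\Gamma}\left(n^{-2\gamma\beta}+V_n(\gamma)\right)+C\frac{|\Gamma|(\log n)^2}n.
\]
\end{proposition}

\noindent\textbf{Remark.} With a regular grid of mesh of order $1/\log n$, the bound has order $n^{-2\beta/(2\beta+1)}$. This holds simultaneously for all $\beta\leq l_0+1$ such that $1/(2\beta+1)\in[\gamma_-,\gamma_+]$.

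\section{Concluding remarks}\label{conc}
The polynomial rates known for linear recursive density estimators all rely on the order of the data. The orders used in our lower bounds consist of disjoint transpositions. They link arrival time to position on a fine scale, and produce the same bias as reading one after the other two sources of densities $f+u$ and $f-u$, with $u$ oscillating. We do not claim that every non-random order is harmful. Section \ref{loc} shows that protection against all orders does not require revising past bandwidths.

Two questions remain open. First, a local rank is obtained from $O(\log k)$ cell counts, but computing these exactly for an unknown horizon requires keeping the past observations, for instance in a search tree. Thus (\ref{new}) keeps the fast update of the WW estimator but not its small memory. Second, near the zeros of $f$ we only prove a slower polynomial rate. We do not know whether some online choice of bandwidths attains the classical rate on the whole of $\Sigma(\beta,L)$.

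\section{Proofs}\label{proofs}
\subsection{Preliminary lemmas}
The first lemma produces the unfavourable orders. It uses auxiliary randomness, which is allowed because (\ref{risk}) involves a maximum over all permutations.

\begin{lemma}\label{swap}
Let $X,X'$ be independent with density $f$, and let $u$ satisfy $|u|\leq f$ and $\int u=0$. There is a random rearrangement $(Y,Y')$ of $(X,X')$ such that $Y$ has density $f+u/2$ and $Y'$ has density $f-u/2$.
\end{lemma}
\begin{proof}
Let $g:=u/f$, with $0/0=0$. Given $(X,X')$, keep the order with probability $1/2+(g(X)-g(X'))/4$ and reverse it otherwise. The resulting pair has density $f(y)f(y')(1+(g(y)-g(y'))/2)$, whose marginals are as stated.
\end{proof}

Fix an even $C^\infty$ function $\varphi$, supported in $(-1/2,1/2)$, with $\int\varphi^2=2$. Set
\[
u_\xi(x):=\varphi(x-1/2)\sin(\xi(x-1/2)).
\]
This function is supported in $I$ and has integral $0$. Since $\|u_\xi\|_2\to1$ as $\xi\to\infty$, there is $\xi_0\geq1$ such that $1/2\leq\|u_\xi\|_2^2\leq2$ for $\xi\geq\xi_0$. Since $\|u_\xi^{(i)}\|_\infty=O(\xi^i)$, we can fix $\varepsilon>0$ such that $\varepsilon\|\varphi\|_\infty\leq1/L$ and $f_0+\varepsilon\xi^{-\beta}u_\xi\in\Sigma_+(\beta,L)$ for all $\xi\geq1$. Finally, $d(h,h'):=1\wedge|\log(h/h')|$ is a distance on $(0,\infty)$.

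\begin{lemma}\label{freq}
For $h,h'>0$ and $\xi\geq1$,
\begin{align*}
\|K_h\ast u_\xi-K^*(h\xi)u_\xi\|_\infty&\leq C/\xi,\\
\|(K_h-K_{h'})\ast u_\xi-(K^*(h\xi)-K^*(h'\xi))u_\xi\|_\infty&\leq Cd(h,h')/\xi.
\end{align*}
\end{lemma}
\begin{proof}
Let $G$ be an even Schwartz function. Then $|G^*(h(\xi+s))-G^*(h\xi)|\leq C_G|s|/\xi$ for all $s$. Indeed, for $|s|\leq\xi/2$ this follows from the boundedness of $t(G^*)'(t)$, and otherwise from that of $G^*$. By Fourier inversion,
\[
\|G_h\ast u_\xi-G^*(h\xi)u_\xi\|_\infty\leq\frac{C_G}{2\pi\xi}\int|s\varphi^*(s)|ds.
\]
The choice $G=K$ gives the first bound, and the second one when $d(h,h')=1$. Otherwise take $G(y)=-(yK(y))'$, for which $h\partial_hK_h=G_h$, and integrate with respect to $dh/h$.
\end{proof}

A linear recursion can be written $\widehat f_n=\sum_{k=1}^n\phi_{n,k}(X_k)$, where $\phi_{n,k}:=\phi_k\prod_{i=k+1}^n(1-w_i)$. For $\xi\geq\xi_0$, set
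\[
T_{n,k}u:=\int\phi_{n,k}(y)u(y)dy,\quad
\lambda_{n,k}(\xi):=\frac{\langle T_{n,k}u_\xi,u_\xi\rangle}{\|u_\xi\|_2^2},\quad
\lambda_n(\xi):=\sum_{k=1}^n\lambda_{n,k}(\xi).
\]

\begin{lemma}\label{response}
For $\xi\geq\xi_0$ and every family $\mathcal P$ of disjoint pairs in $\{1,\dots,n\}$,
\begin{align}
\sum_{(k,k')\in\mathcal P}|\lambda_{n,k}(\xi)-\lambda_{n,k'}(\xi)|&\leq Cr_n,\label{pairs}\\
|\lambda_n(\xi)-1|&\leq Cr_n\xi^\beta.\label{pass}
\end{align}
\end{lemma}
\begin{proof}
For any $f\in\Sigma_+(\beta,L)$ and any random $\sigma$, $\|\E(\widehat f_n^\sigma)-f\|_I\leq r_n$. Take $f=f_0$ and apply Lemma \ref{swap} to each pair with $u=\pm\varepsilon u_\xi$, the sign being that of $\lambda_{n,k}(\xi)-\lambda_{n,k'}(\xi)$. This moves the expectation of the estimator by
\[
\frac\varepsilon2\sum_{(k,k')\in\mathcal P}\pm(T_{n,k}-T_{n,k'})u_\xi,
\]
which therefore has norm at most $2r_n$. Taking the scalar product with $u_\xi$ gives (\ref{pairs}). Comparing the expectations under $f_0$ and $f_0+\varepsilon\xi^{-\beta}u_\xi$, in the original order, gives $\varepsilon\xi^{-\beta}\|\sum_kT_{n,k}u_\xi-u_\xi\|_I\leq2r_n$. This implies (\ref{pass}).
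\end{proof}

The last lemma serves for the two logarithmic upper bounds.

\begin{lemma}\label{slow}
Let $\omega:[1,\infty)\to[1,\infty)$ be nondecreasing. Let $H_1,\dots,H_n\in\mathbb L^2(\R)$ be even and satisfy
\[
|H_k^*(t)-H_{k+1}^*(t)|\leq\frac C{k\omega(k)(1+t^2/n)}\qquad(k<n,\ t\in\R).
\]
Set $\widehat f_n:=n^{-1}\sum_kH_k(X_k-\cdot)$ and $g_n:=n^{-1}\sum_kH_n(X_k-\cdot)$. If $\|f\|_\infty\leq L$, then
\[
\E\left(\max_\sigma\|\widehat f_n^\sigma-g_n\|_2^2\right)^{1/2}\leq C\left(n^{-1/8}+1/\omega(\sqrt n)\right).
\]
\end{lemma}
\begin{proof}
Let $\mu_k:=\sum_{i\leq k}\delta_{X_{\sigma(i)}}$. Summation by parts gives
\[
\widehat f_n^\sigma-g_n=\frac1n\sum_{k<n}(H_k-H_{k+1})\ast\mu_k.
\]
The density $Q(x):=\frac12\sqrt ne^{-\sqrt n|x|}$ has Fourier transform $(1+t^2/n)^{-1}$. By Plancherel's formula, the $k$-th summand has norm at most $C\|Q\ast\mu_k\|_2/(k\omega(k))$. Since $Q\geq0$,
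\[
\|Q\ast\mu_k\|_2^2\leq\sum_{i\leq k}(Q\ast Q\ast\mu_n)(X_{\sigma(i)})\leq\sqrt k\,Z,
\quad Z^2:=\sum_{i=1}^n(Q\ast Q\ast\mu_n)(X_i)^2,
\]
and $Z$ does not depend on $\sigma$. Given $X_1$, the variables $(Q\ast Q)(X_1-X_i)$, $i\geq2$, are independent, lie in $[0,\sqrt n]$ and have mean at most $L$. Also $(Q\ast Q)(0)\leq\sqrt n$. Hence $\E(Z^2)\leq Cn^3$, and the quantity to be bounded is at most $Cn^{-1/4}\sum_{k<n}k^{-3/4}/\omega(k)$. It remains to split this sum at $\sqrt n$.
\end{proof}

\subsection{Proof of Proposition \ref{power}}
As $K^*$ is not constant, there are $t_0>0$ and $\delta\in(0,1)$ such that $t(K^*)'(t)$ has constant sign and modulus at least $c$ when $|\log(t/t_0)|\leq2\delta$. Choose $\gamma_1,\dots,\gamma_M\in\Gamma$, with $M\leq C(|\Gamma|\wedge\log n)$, such that every $\gamma\in\Gamma$ is within $\delta/\log n$ of some $\gamma_i$. Set
\[
\xi_i:=t_0n^{\gamma_i},\qquad v_i(x):=u_{\xi_i/M}(Mx-i+1),\qquad u:=\varepsilon\sum_{i=1}^Mv_i.
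\]
The $v_i$ have disjoint supports in $I$. Since $\xi_i\geq t_0e^{\sqrt{\log n}}$, we have $1/(2M)\leq\|v_i\|_2^2\leq2/M$ for large $n$. By Lemma \ref{freq} and a change of scale, uniformly in $h$,
\begin{equation}\label{vi}
\langle u,K_h\ast v_i\rangle=\varepsilon K^*(h\xi_i)\|v_i\|_2^2+O(M/\xi_i).
\end{equation}
Let $m:=\lfloor\delta n/4\rfloor$. Apply Lemma \ref{swap} with $u$, independently, to the pairs $(X_k,X_{k+m})$ for $n-2m<k\leq n-m$. This defines a random permutation $\sigma$, which does not depend on $\gamma$. With $h_k=k^{-\gamma}$,
\[
\langle\widehat f_{n,\gamma}^\sigma-f,v_i\rangle
=\frac1{2n}\sum_{k=n-2m+1}^{n-m}\langle u,(K_{h_k}-K_{h_{k+m}})\ast v_i\rangle
+\frac1n\sum_{k=1}^n\langle K_{h_k}\ast f-f,v_i\rangle+\zeta_i(\gamma),
\]
where $\zeta_i(\gamma)$ is $n^{-1}\sum_k(K_{h_k}\ast v_i)(X_{\sigma(k)})$ minus its expectation. Let $\gamma\in\Gamma$ and take $i$ with $|\gamma-\gamma_i|\leq\delta/\log n$. We bound the three terms in turn.
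\begin{enumerate}
\item For $k>n-2m$, we have $|\log(h_k\xi_i/t_0)|\leq2\delta$. Moreover $\log(h_k/h_{k+m})\geq c\gamma$. So the differences $K^*(h_k\xi_i)-K^*(h_{k+m}\xi_i)$ have the same sign and modulus at least $c\gamma$. By (\ref{vi}), the first term has modulus at least $c\gamma/M-CMe^{-\sqrt{\log n}}$.
\item Since $\|K_h\ast f-f\|_\infty\leq Ch^\alpha$, the second term has modulus at most $Cn^{-1}\sum_kk^{-\gamma\alpha/2}\leq Ce^{-\alpha\sqrt{\log n}/2}$.
\item After grouping the pairs, $\zeta_i(\gamma)$ is a sum of independent centered variables. They are bounded by $C/n$, and their derivatives in $\gamma$ by $C\log(n)/n$. Hence
\[
\E\sup_{0\leq\gamma\leq1}|\zeta_i(\gamma)|\leq\E|\zeta_i(0)|+\int_0^1\E|\zeta_i'(\gamma)|d\gamma\leq\frac{C\log n}{\sqrt n}.
\]
\end{enumerate}
All the errors, even summed over $i$, are negligible compared with $\min\Gamma/M\geq c(\log n)^{-3/2}$. By the Cauchy-Schwarz inequality, for large $n$,
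\[
\E\min_{\gamma\in\Gamma}\|\widehat f_{n,\gamma}^\sigma-f\|_I\geq\sqrt{M/2}\cdot\frac{c\min\Gamma}M.
\]
Jensen's inequality ends the proof. \qed

\subsection{Proof of Proposition \ref{deterministic}}
Let $n$ be even and let $\mathfrak m_n$ be a median of $h_1,\dots,h_n$. Split $\{1,\dots,n\}$ into a family $\mathcal P$ of pairs $(k,k')$ with $h_k\leq\mathfrak m_n\leq h_{k'}$. Here $T_{n,k}u=n^{-1}K_{h_k}\ast u$.

\medskip\noindent\textbf{Step 1: the median is small.} Take $\xi:=\xi_*/(\mathfrak m_n\wedge1)$, with $\xi_*\geq\xi_0$ a constant. Then $\xi\geq\xi_*$ and $h_{k'}\xi\geq\xi_*$. By Lemma \ref{freq}, if $\xi_*$ is large enough, $|\lambda_{n,k'}(\xi)|\leq1/(2n)$ for every pair. By (\ref{pairs}), $|\lambda_n(\xi)|\leq1/2+Cr_n$. Together with (\ref{pass}), this gives $1/2\leq Cr_n\xi^\beta$, that is
\begin{equation}\label{median}
(\mathfrak m_n\wedge1)^\beta\leq Cr_n.
\end{equation}

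\noindent\textbf{Step 2: the bandwidths are close to their median.} Let $F(v):=K^*(e^v)$. Fix $T\geq1$ such that $F\geq3/4$ on $(-\infty,-T]$ and $F\leq1/4$ on $[T,\infty)$. For $s\leq0\leq s'$, we claim that
\begin{equation}\label{sep}
\int_{-5T}^{5T}|F(v+s)-F(v+s')|dv\geq\frac{1\wedge(s'-s)}2.
\end{equation}
If $s'-s\leq4T$, the integral without absolute values equals
\[
\int_s^{s'}(F(w-5T)-F(w+5T))dw\geq(s'-s)/2.
\]
If $s'-s>4T$, the integrand is at least $1/2$ on $[T-s',-T-s]$. This interval meets $[-T,T]$ and has length larger than $2T$, so the integral is at least $T$. This proves (\ref{sep}).

Assume that $\mathfrak m_n$ is smaller than a suitable constant, and take $\xi=e^v/\mathfrak m_n$ with $|v|\leq5T$. By (\ref{pairs}) and the second bound of Lemma \ref{freq},
\[
\frac1n\sum_{\mathcal P}|K^*(h_k\xi)-K^*(h_{k'}\xi)|\leq Cr_n+\frac{C\mathfrak m_n}n\sum_{\mathcal P}d(h_k,h_{k'}).
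\]
Integrate in $v$ and use (\ref{sep}) with $s=\log(h_k/\mathfrak m_n)$ and $s'=\log(h_{k'}/\mathfrak m_n)$. The last term is absorbed by the left-hand side, and we get
\begin{equation}\label{spread}
\frac1n\sum_{k=1}^nd(h_k,\mathfrak m_n)\leq\frac2n\sum_{\mathcal P}d(h_k,h_{k'})\leq Cr_n.
\end{equation}

\noindent\textbf{Step 3: the lower bound.} Suppose that $r_n\leq\eta/\log n$ for all large $n$. By (\ref{median}),
\[
\log(1/\mathfrak m_{2^j})\geq\beta^{-1}\log j-O(1).
\]
In particular (\ref{spread}) applies for large $n=2^j$, and
\[
d(\mathfrak m_n,\mathfrak m_{2n})\leq\frac1n\sum_{k=1}^n\big(d(h_k,\mathfrak m_n)+d(h_k,\mathfrak m_{2n})\big)\leq C(r_n+r_{2n})\leq\frac{C\eta}j.
\]
For large $j$ this is less than $1$, so it bounds $|\log(\mathfrak m_n/\mathfrak m_{2n})|$. Summing gives $\log(1/\mathfrak m_{2^j})\leq C\eta\log j+O(1)$. Hence $\eta\geq1/(C\beta)$.

\medskip\noindent\textbf{Step 4: the upper bound.} For $h_k=(\log(k+2))^{-1/\beta}$ and $k<n$, the inequality $|t(K^*)'(t)|\leq C/(1+t^2)$ gives
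\[
|K^*(h_kt)-K^*(h_{k+1}t)|\leq\frac{C\log(h_k/h_{k+1})}{1+h_n^2t^2}\leq\frac C{k\log(k+2)(1+t^2/n)}.
\]
Apply Lemma \ref{slow} with $\omega(s)=\log(s+2)$. Here $g_n$ is the Parzen-Rosenblatt estimator with bandwidth $h_n$. Its MISE on $I$ is at most $C(h_n^{2\beta}+1/(nh_n))\leq C(\log n)^{-2}$. \qed

\subsection{Proof of Proposition \ref{linear}}
For the lower bound, suppose that $r_n\leq\eta/\Lambda(n)$ for all large $n$. In particular $r_n\to0$.

\medskip\noindent\textbf{Step 1: the response changes slowly.} Let $\pi_n:=\prod_{i=n+1}^{2n}(1-w_i)$. Then $\sum_{k\leq n}\lambda_{2n,k}=\pi_n\lambda_n$. Applied at time $2n$ to the pairs $(k,k+n)$, Inequality (\ref{pairs}) gives
\[
|2\pi_n\lambda_n(\xi)-\lambda_{2n}(\xi)|\leq Cr_{2n}\qquad(\xi\geq\xi_0).
\]
Taking $\xi=\xi_0$ and using (\ref{pass}), we get $|2\pi_n-1|\leq C(r_n+r_{2n})$ for large $n$. Therefore, for large $n$ and all $\xi\geq\xi_0$,
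\begin{equation}\label{growth}
1+|\lambda_{2n}(\xi)|\leq(1+|\lambda_n(\xi)|)\exp(C(r_n+r_{2n})).
\end{equation}

\noindent\textbf{Step 2: some frequency is suppressed.} Take $f=f_0$ and $m\geq\xi_0$. Set $\psi_k:=\phi_{m,k}-\E(\phi_{m,k}(X_1))$ and $\Psi:=\sum_{k\leq m}\psi_k$. The variance of $\widehat f_m$ is at most $r_m^2$, so
\[
r_m^2\geq\sum_{k=1}^m\E\|\psi_k(X_1)\|_I^2\geq\frac1m\E\|\Psi(X_1)\|_I^2\geq\frac1{Lm}\int_I\|\Psi(y)\|_I^2dy.
\]
Since $\int u_\xi=0$, we have $\sum_kT_{m,k}u_\xi=\int\Psi(y+1/2)\varphi(y)\sin(\xi y)dy$. Plancherel's formula for $\mathbb L^2(I)$-valued functions gives $\int_m^{2m}\lambda_m(\xi)^2d\xi\leq Cmr_m^2$. So there is $\xi\in[m,2m]$ with $|\lambda_m(\xi)|\leq Cr_m$.

\medskip\noindent\textbf{Step 3: the lower bound.} Take $m=2^i$, $\xi$ as in Step 2, and $n=2^{2^m}$. As $i\to\infty$, $\lambda_m(\xi)\to0$. On the other hand, (\ref{pass}) gives $|\lambda_n(\xi)-1|\leq C\eta m^\beta/\log n\to0$. We now iterate (\ref{growth}) from $m$ to $n$. Since $\Lambda$ is nondecreasing,
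\[
\log2-o(1)\leq C\sum_{j=i}^{2^m}r_{2^j}\leq C\eta\sum_{j=i}^{2^m}\frac1{\Lambda(2^j)}\leq C\eta\big(S(n)-S(m/2)\big).
\]
As $n\leq\exp(\exp(\exp(m/2)))$, Equation (\ref{abel}) gives $S(n)-S(m/2)\leq3$. Hence $\eta\geq c$.

\medskip\noindent\textbf{Step 4: the upper bound.} We have $|H_k^*(t)-H_{k+1}^*(t)|\leq2(k\Lambda(k))^{-1}\mathbf 1_{t^2\leq k}$, so Lemma \ref{slow} applies with $\omega=\Lambda$. The ratio $\Lambda(s)/s$ is nonincreasing. This is immediate on $[1,e^e]$, and it follows by induction beyond, since
\[
\frac{\Lambda(s)}s=\frac{(\log s)^2}s\cdot\frac{\Lambda(\log s)}{\log s}.
\]
Thus $\Lambda(n)\leq(\log n)^2$ and $\Lambda(n)\leq4\Lambda(\sqrt n)$ for $n\geq e^2$, and the bound of Lemma \ref{slow} is at most $C/\Lambda(n)$.

It remains to bound the MISE of $g_n$. Its variance term is at most $\|H_n\|_2^2/n\leq Cn^{-1/2}$. For the bias, fix $p>1$. By (\ref{abel}),
\[
S(n)-S((\log n)^p)=1-\big(S(p\log\log n)-S(\log\log n)\big)\geq1-\frac{\log p}{\Lambda(\log\log n)}.
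\]
So for large $n$, $H_n^*(t)=1$ whenever $1+t^2\leq(\log n)^p$. Next, $f$ being a density,
\[
\frac1\pi\int(1-\cos(st))|f^*(t)|^2dt=\|f(\cdot+s)-f\|_2^2\leq2\|f(\cdot+s)-f\|_\infty\leq C|s|^\alpha.
\]
Averaging over $s\in[0,2/T]$ gives $\int_{|t|\geq T}|f^*|^2\leq CT^{-\alpha}$. The squared bias is thus at most $C(\log n)^{-p\alpha/2}$. With $p=8/\alpha$, this is at most $C/\Lambda(n)^2$. \qed

\subsection{Proof of Propositions \ref{symmetric}, \ref{mse} and \ref{select}}
\subsubsection{Steps of the proof}
Set $b_j:=q^{-\gamma j}$ and, for $z\in\R$ and $s\geq0$,
\[
E_j(z,s):=K_{b_jq^{-\gamma\chi(s/a^j)}}(z)-K_{b_{j+1}}(z),\qquad
W_j(z):=b_j^{-1}(1+|z|/b_j)^{-p},
\]
where $p:=l_0+3+2/\gamma_-$. By Assumptions \ref{AK} and \ref{Aloc}, for $0\leq r\leq l_0$,
\begin{gather}
E_j(\cdot,s)=0\ \text{ if }s\geq a^{j+1},\qquad\int z^rE_j(z,s)dz=0,\label{E1}\\
|\partial_s^rE_j(z,s)|\leq Ca^{-jr}W_j(z),\qquad|\partial_zE_j(z,s)|\leq Cb_j^{-1}W_j(z).\label{E2}
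\end{gather}
Since $2^{-j}=q^{-\theta j}\leq b_j$, the function $W_j$ varies by a bounded factor on any interval of length $2^{-j}$.

Let $J$ be the smallest integer such that $q^J\geq8Ln$. Then $b_J$ has order $n^{-\gamma}$ and $a^J$ has order $n^{1-\theta}$. Let $N_j(y)$ be the number of points of the whole sample in the cell of generation $j$ containing $y$. We compare $\widetilde f^\sigma_{n,\gamma}$ with the symmetric statistic
\begin{equation}\label{core}
\overline f_\gamma(x):=\frac1n\sum_{k=1}^nK_{b_J}(X_k-x)+\sum_{j=0}^{J-1}\frac{2^j}n\int\sum_{i=1}^{N_j(y)}E_j(y-x,i)\,dy.
\end{equation}
Let $\Omega$ be the event that every cell of generation $J$ contains at most $a^J$ points. It depends neither on $\sigma$ nor on $\gamma$. We use three lemmas, valid for $\gamma\in[\gamma_-,\gamma_+]$. The first and the third only assume $\|f\|_\infty\leq L$, and their constants do not depend on $\beta$.

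\begin{lemma}\label{Lorder}
Let $\rho_\gamma:=\max_\sigma\|\widetilde f_{n,\gamma}^\sigma-\overline f_\gamma\|_\infty$. Then $\rho_\gamma\leq Cn^{\gamma-\theta}$ on $\Omega$. Moreover $\mathbb P(\Omega^c)\leq C\exp(-cn^{1-\theta})$ and $\E(\rho_\gamma^2\mathbf 1_{\Omega^c})\leq C/n$.
\end{lemma}

\begin{lemma}\label{Lbias}
For $f\in\Sigma_+(\beta,L)$ and $x\in I$,
\[
|\E(\overline f_\gamma(x))-f(x)|\leq C(n^{-\gamma\beta}+n^{-1/2}).
\]
For $f\in\Sigma(\beta,L)$ and $x\in\R$, the left-hand side is at most $Cn^{-\gamma\alpha/(1+\gamma\alpha)}$.
\end{lemma}

\begin{lemma}\label{Lvar}
For every $x$, $\var(\overline f_\gamma(x))\leq Cn^{\gamma-1}$. Moreover, there is a constant $C_1$ such that for $n\geq2$,
\[
\E\left[\left(\|\overline f_\gamma-\E(\overline f_\gamma)\|_I^2-C_1n^{\gamma-1}\right)_+\right]\leq C(\log n)^2/n.
\]
\end{lemma}

Proposition \ref{symmetric} follows from Lemma \ref{Lorder}. By (\ref{theta}), $n^{2(\gamma-\theta)}\leq n^{\gamma-1}$, so the three lemmas give Proposition \ref{mse}.

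For Proposition \ref{select}, let $D_\gamma:=\max_\sigma\|\widetilde f_{n,\gamma}^\sigma-\E(\overline f_\gamma)\|_I^2$. By Lemmas \ref{Lorder} and \ref{Lvar}, if $\upsilon_0\geq1$ is large enough,
\begin{equation}\label{D}
\E(D_\gamma)\leq Cn^{\gamma-1},\qquad\E[(3D_\gamma-V_n(\gamma))_+]\leq C(\log n)^2/n.
\end{equation}
Fix $\gamma\in\Gamma$ and any order of the sample. By the definitions of $A_n$ and $\widehat\gamma$,
\[
\|\widetilde f_{n,\widehat\gamma}-\widetilde f_{n,\gamma}\|_I^2\leq A_n(\gamma\wedge\widehat\gamma)+V_n(\gamma\vee\widehat\gamma)\leq2(A_n(\gamma)+V_n(\gamma)).
\]
For $\gamma'\geq\gamma$, Lemma \ref{Lbias} gives
\[
\|\widetilde f_{n,\gamma'}-\widetilde f_{n,\gamma}\|_I^2\leq3D_{\gamma'}+3D_\gamma+C(n^{-2\gamma\beta}+n^{-1}).
\]
This bounds $A_n(\gamma)$ independently of the order. Consequently,
\[
\max_\sigma\|\check f_n^\sigma-f\|_I^2\leq C\Big(D_\gamma+n^{-2\gamma\beta}+V_n(\gamma)+\sum_{\gamma'\in\Gamma}(3D_{\gamma'}-V_n(\gamma'))_+\Big),
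\]
and we conclude with (\ref{D}). \qed

\subsubsection{Proof of Lemma \ref{Lorder}}
Fix an order. If $\chi(a^{-j-1}N_{k,j+1})>0$, then $N_{k,j}\geq N_{k,j+1}>a^{j+1}$, and so $\chi(a^{-j}N_{k,j})=1$. The sequence $(\chi(a^{-j}N_{k,j}))_{j\geq0}$ therefore consists of ones, then one term in $[0,1]$, then zeros. On $\Omega$, it vanishes for $j\geq J$. The following sum thus telescopes:
\[
K_{h_k}=K_{b_J}+\sum_{j=0}^{J-1}E_j(\cdot,N_{k,j}).
\]
Consider a cell $\Delta$ of generation $j$ containing $N$ points of the sample. Whatever the order, the numbers $N_{k,j}$ attached to these points are $1,\dots,N$, each taken once. Hence $\overline f_\gamma(x)$ is obtained from $\widetilde f_{n,\gamma}(x)$ by replacing each $E_j(X_k-x,N_{k,j})$ with the average of $y\mapsto E_j(y-x,N_{k,j})$ over the cell of $X_k$.

By (\ref{E1}), at most $a^{j+1}$ of these terms are nonzero in $\Delta$. By (\ref{E2}), each of them changes by at most $Cb_j^{-1}\int_\Delta W_j(y-x)dy$. Summing over cells and generations, we get on $\Omega$
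\[
\rho_\gamma\leq\frac Cn\sum_{j<J}\frac{a^j}{b_j}\leq\frac{Ca^J}{nb_J}\leq Cn^{\gamma-\theta}.
\]
Let $m:=\lceil a^J\rceil$. The probability $p_\Delta$ of a cell of generation $J$ satisfies $np_\Delta\leq nL2^{-J}\leq m/8$. Therefore
\[
\mathbb P(\Omega^c)\leq\sum_\Delta(enp_\Delta/m)^m\leq en(e/8)^{m-1}\leq C\exp(-cn^{1-\theta}).
\]
Finally, $\kappa_k\leq qn^{\log q/\log a}$ always holds, so $\rho_\gamma$ is bounded by $C$ times a fixed power of $n$. This gives the last assertion. \qed

\subsubsection{Proof of Lemma \ref{Lbias}}
We may assume that $n$ is large. The first term of (\ref{core}) has expectation $f(x)+O(n^{-\gamma\beta})$, by Taylor's formula and Assumption \ref{AK}. Let $f_{[j]}(y)$ be the average of $f$ over the cell of generation $j$ containing $y$. For $0\leq v\leq2^j$, let $B_r$ be binomial with parameters $n-r$ and $2^{-j}v$. The term of index $j$ in (\ref{core}) has expectation
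\[
e_j:=\int\Phi_j(z,f_{[j]}(x+z))dz,\qquad\Phi_j(z,v):=\frac{2^j}n\E\left(\sum_{i=1}^{B_0}E_j(z,i)\right).
\]
By (\ref{E1}) and (\ref{E2}),
\begin{equation}\label{P0}
|\Phi_j(z,v)|\leq C(q^j/n)W_j(z).
\end{equation}
Let $\nabla$ be the forward difference operator. For any function $F$ on the integers, $\partial_v\E(F(B_r))=(n-r)2^{-j}\E(\nabla F(B_{r+1}))$. Hence, for $1\leq r\leq l+1$,
\begin{equation}\label{Pr}
\begin{split}
|\partial_v^r\Phi_j(z,v)|&\leq(n2^{-j})^{r-1}\E|\nabla^{r-1}E_j(z,B_r+1)|\\
&\leq C(n/q^j)^{r-1}\mathbb P(B_r\leq a^{j+1})W_j(z).
\end{split}
\end{equation}

\noindent\textbf{Step 1: general densities.} We have $\int\Phi_j(z,f_{[j]}(x))dz=0$ and $|f_{[j]}(x+z)-f_{[j]}(x)|\leq C(|z|+2^{-j})^\alpha$. So (\ref{Pr}) with $r=1$ gives $|e_j|\leq Cb_j^\alpha$, while (\ref{P0}) gives $|e_j|\leq Cq^j/n$. Use the latter bound when $q^j\leq n^{1/(1+\gamma\alpha)}$ and the former otherwise. Summing over $j$ proves the second assertion.

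\medskip\noindent\textbf{Step 2: positive densities.} Let $f\in\Sigma_+(\beta,L)$ and $x\in I$. There is a constant $\delta\in(0,1)$ such that $f\geq1/(2L)$ on $[x-2\delta,x+2\delta]$. By (\ref{P0}), the generations with $q^j\leq\sqrt n$ contribute $O(n^{-1/2})$ in total. For the others, $2^{-j}\leq\delta\wedge L^{-1}$, since $n$ is large.

Let $1/(2L)\leq v\leq L$, so that $\E(B_r)\geq a^j(n/q^j)/(4L)$. If $n/q^j\geq8aL$, this mean is at least $2a^{j+1}$, and Chernoff's bound gives $\mathbb P(B_r\leq a^{j+1})\leq\exp(-\E(B_r)/8)$. Otherwise $n/q^j$ is bounded. In both cases (\ref{Pr}) yields, for $1\leq r\leq l+1$,
\begin{equation}\label{Pr2}
|\partial_v^r\Phi_j(z,v)|\leq C\eta_jW_j(z),\qquad\eta_j:=\exp(-n/(64Lq^j)).
\end{equation}
Define
\[
P_j(z):=\sum_{r=0}^l\frac{z^r}{r!}\,\partial_w^r\big[\Phi_j(z,f(x+w))\big]_{w=0}.
\]
Each derivative in this sum is a finite linear combination of the functions $E_j(z,i)$, with coefficients independent of $z$. So $\int P_j=0$ by (\ref{E1}).

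Let $|z|\leq\delta$. By (\ref{Pr2}), replacing $f_{[j]}(x+z)$ with $f(x+z)$ changes $\Phi_j$ by at most $C\eta_j2^{-j\alpha}W_j(z)$. By (\ref{Pr2}) and the chain rule, the $l$-th derivative of $w\mapsto\Phi_j(z,f(x+w))$ is $(\beta-l)$-H\"older on $[-\delta,\delta]$, with constant $C\eta_jW_j(z)$. Taylor's formula, evaluated at $w=z$, then gives
\[
|\Phi_j(z,f_{[j]}(x+z))-P_j(z)|\leq C\eta_j(2^{-j\alpha}+|z|^\beta)W_j(z).
\]
For $|z|>\delta$, the same difference is at most $C(q^j/n)|z|^lW_j(z)$, by (\ref{P0}), (\ref{Pr2}) and $\eta_j\leq Cq^j/n$. By the choice of $p$,
\[
\int_{|z|>\delta}|z|^lW_j(z)dz\leq Cb_j^{p-1}\leq Cq^{-2j}.
\]
Altogether,
\[
|e_j|\leq C\eta_j(q^{-j\theta\alpha}+q^{-j\gamma\beta})+Cq^{-j}/n.
\]
For $j<J$, the numbers $n/q^j$ form a geometric progression bounded below by $1/(8L)$, and $\eta_j$ decreases exponentially in them. So the sum of these bounds is at most $C(n^{-\theta\alpha}+n^{-\gamma\beta}+n^{-1})$. Finally $\theta\geq\gamma\vee\frac12$, so that $n^{-\theta\alpha}\leq n^{-\gamma\beta}+n^{-1/2}$. \qed

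\subsubsection{Proof of Lemma \ref{Lvar}}
We use the Efron-Stein inequality \cite[Theorem 3.1]{BLM}. If $Z$ is a square integrable function of $X_1,\dots,X_n$ and each $Z_k$ is a square integrable function of $(X_i)_{i\neq k}$, then $\var(Z)\leq\sum_k\E((Z-Z_k)^2)$.

Let $\overline f{}_\gamma^{(k)}$ be given by (\ref{core}) with $X_k$ deleted, $J$ and the factor $1/n$ being unchanged. Deleting $X_k$ lowers $N_j$ by one on the cell of $X_k$ only. By (\ref{E2}),
\[
|\overline f_\gamma(x)-\overline f{}_\gamma^{(k)}(x)|\leq\frac1nW(X_k-x),\qquad W:=C\sum_{j=0}^JW_j,
\]
where $\|W\|_2^2\leq Cn^\gamma$ and, for $n\geq2$, $\|W\|_1\leq C\log n$. Hence $\var(\overline f_\gamma(x))\leq L\|W\|_2^2/n\leq Cn^{\gamma-1}$.

Now let $Z:=\|\overline f_\gamma-\E(\overline f_\gamma)\|_I^2$, $\zeta_k:=|\overline f{}_\gamma^{(k)}-\E(\overline f_\gamma)|\mathbf 1_I$ and $Z_k:=\|\zeta_k\|_2^2$. Both $\E(Z)$ and $\E(Z_k)$ are at most $Cn^{\gamma-1}$, and
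\[
|Z-Z_k|\leq\frac2n(W\ast\zeta_k)(X_k)+\frac{\|W\|_2^2}{n^2}.
\]
Since $X_k$ is independent of $\zeta_k$, Young's inequality gives $\E((W\ast\zeta_k)(X_k)^2)\leq L\|W\|_1^2\E(Z_k)$. Therefore
\[
\var(Z)\leq Cn^{\gamma-2}(\log n)^2+Cn^{2\gamma-3}\leq Cn^{\gamma-2}(\log n)^2.
\]
Choose $C_1$ such that $C_1n^{\gamma-1}\geq\E(Z)+n^{\gamma-1}$. As $(t-s)_+\leq t^2/(4s)$ for $s>0$,
\[
\E[(Z-C_1n^{\gamma-1})_+]\leq\frac{\var(Z)}{4n^{\gamma-1}}\leq C\frac{(\log n)^2}n.
\]
This is the second assertion. \qed

\end{document}
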